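\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ep}{\varepsilon}
\newcommand{\dB}{\overleftarrow{dB}}

\begin{document}

\begin{center}
{\large\textbf{Large deviations through a Goursat problem for a class of
McKean-Vlasov forward-backward doubly stochastic differential equations,
and a scalar Markov dichotomy}}
\end{center}
\begin{center}
Claude\\
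Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study fully coupled McKean-Vlasov forward-backward doubly stochastic
differential equations (MV-FBDSDEs) in separable Hilbert spaces, over an
arbitrary finite horizon. The coefficients are deterministic, continuous in
time and Lipschitz, and they satisfy a monotonicity condition. They depend on
the pair $(y,Y)$ and on its law, but not on the integrands $(z,Z)$. We prove a
large deviation principle in the uniform norm as both noises vanish. Its
skeleton is the diagonal of the solution of a Goursat problem in two time
variables. The proof rests on an $L^p$ stability estimate for the drift part of
the system with frozen law, whose constant is the same for all
$2\le p\le\infty$.

We also apply this estimate to the scalar system with additive noises, drifts
$-Y$ and $-\varphi(y)$, and terminal value zero, where $\varphi\in C^2$ is
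nondecreasing with $\varphi'$ and $\varphi''$ bounded. At every positive noise
level, $(y,Y)$ is Markov if and only if it has a random decoupling field, if
and only if $\varphi$ is affine.
\end{abstract}

\textbf{MSC 2020:} 60H10, 60F10, 60J25.

\textbf{Keywords:} Continuation method, decoupling field, forward-backward
doubly SDEs, Goursat problem, Hilbert space, large deviations, Markov property,
McKean-Vlasov, monotonicity condition.

\section{Introduction}

Equations containing both a forward and a backward It\^o integral, known as
backward doubly stochastic differential equations, go back to the work of
Pardoux and Peng \cite{PP} on stochastic PDEs. Peng and Shi \cite{PS} coupled
such an equation with a second one running in the opposite direction of time.
They solved the resulting forward-backward doubly stochastic differential
equations (FBDSDEs) under monotonicity conditions by the method of
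continuation, as had been done for ordinary forward-backward SDEs (FBSDEs) in
\cite{PW}.

Mean-field versions were considered by Wang, Zhu and Shi \cite{WZS} and by Song
and Wang \cite{SW}. Al-Hussein, Ninouh and Gherbal \cite{ANG} studied fully
coupled McKean-Vlasov FBDSDEs (MV-FBDSDEs) in Hilbert spaces. They note that
the presence of the law prevents the solution from being Markov in general, and
they treat control problems by the maximum principle for this reason. Their
remark suggests two questions. When the noises are small, the law collapses to
a Dirac mass: which dynamics then governs the rare events of the system? And is
the law the only obstruction to a Markovian description?

The corresponding picture for a single noise is well understood. The large
deviations of a McKean-Vlasov SDE are those of the equation whose law is frozen
at the deterministic limit \cite{RST}. For coupled FBSDEs, large deviation
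principles were obtained in \cite{CG,CGZ}, and recently for equations with
delay in \cite{AM}. The basic tool in this setting is a decoupling field
$Y_t=u(t,y_t)$, which turns the forward equation into a closed SDE. Decoupling
fields are also the usual way to pass from $L^2$ to $L^p$ estimates; see
\cite{De,MY}. We know of no large deviation principle for fully coupled
FBDSDEs, with or without dependence on the law.

This paper has two objectives. The first is to find the large deviations, as
$\ep\to0$, of the pair $v=(y,Y)$ in the MV-FBDSDEs
\begin{equation}\label{main}
\left\{
\begin{array}{l}
dy_t=f(t,v_t,\PP_{v_t})\,dt+\ep\, g(t,v_t,\PP_{v_t})\,dW_t-z_t\,\dB_t,\smallskip\\
dY_t=F(t,v_t,\PP_{v_t})\,dt+\ep\, G(t,v_t,\PP_{v_t})\,\dB_t+Z_t\,dW_t,\smallskip\\
y_0=x,\qquad Y_T=h(y_T,\PP_{y_T}).
\end{array}\right.
\end{equation}
This is the system of \cite{ANG} with small noise and with deterministic
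coefficients that do not depend on $(z,Z)$. We do not treat dependence on
$(z,Z)$. Assuming continuity in time and Lipschitz and monotonicity conditions,
Theorem~\ref{thm:ldp} gives a large deviation principle in the uniform norm.
The horizon is arbitrary, the spaces may be infinite-dimensional, and $g,G$ may
be unbounded and degenerate. The role of the controlled ODE in the
Freidlin-Wentzell theory is taken by a controlled Goursat problem on the
triangle $\{0\le a\le b\le T\}$, and the path of the system is read off on the
diagonal. Two time variables appear because the system forgets $B$ while it
learns $W$.

The second objective is to show that the Markov structure can fail when no law
is present. We consider the scalar system with $f=-Y$, $F=-\varphi(y)$, $g=G=1$
and $h=0$, where $\varphi\in C^2$ is nondecreasing and has bounded first and
second derivatives. Theorem~\ref{thm:markov} shows, for every $\ep>0$, that $v$
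is Markov exactly when $\varphi$ is affine. It also shows that a decoupling
field exists only in this case, even if the field may depend on the whole path
of $B$. Hence the approach used for FBSDEs is unavailable for \eqref{main}. The
result is in the spirit of the dichotomy of Nualart and Pardoux \cite{NP} for
SDEs with boundary conditions, although the equations and the proofs differ.

Both results rest on Theorem~\ref{thm:stab}, an $L^p$ estimate for law-free
drifts whose constant does not depend on $p$. We obtain it by using
monotonicity conditionally on every subinterval $[a,b]$, and then applying
Gronwall's argument in the two variables $a$ and $b$.

Section~\ref{sec:2} contains the notation and assumptions. In
Section~\ref{sec:3} we prove the stability estimate and solve \eqref{main} for
small $\ep$. Section~\ref{sec:4} proves the large deviation principle and ends
with an explicit example. Section~\ref{sec:5} is devoted to the Markov
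property.

\section{Notation and Formulation of the Problem}\label{sec:2}

Fix $T>0$, real separable Hilbert spaces $H,E_1,E_2$, and $x\in H$. Put
$\HH=H\times H$. Let $W$ and $B$ be independent cylindrical Wiener processes on
$E_1$ and $E_2$. We take the probability space $(\Omega,\mathcal F,\PP)$ to be
complete and generated by them. For $a,b\in[0,T]$, let $\mathcal G_{a,b}$ be
generated by the null sets, the increments of $W$ on $[0,a]$ and the increments
of $B$ on $[b,T]$. Write
\[
\E_{a,b}=\E[\,\cdot\,|\,\mathcal G_{a,b}],\qquad
\mathcal F_t=\mathcal G_{t,t},\qquad \E_t=\E_{t,t}.
\]
Independence of increments gives
\begin{equation}\label{comm}
\E_{a,b}\,\E_{a',b'}=\E_{a\wedge a',\,b\vee b'} .
\end{equation}
A process is \emph{adapted} if its value at each time $t$ is
$\mathcal F_t$-measurable. We denote the $L^p$ norm of a random variable by
$\|\cdot\|_p$, and put $\|M\|_p=\|\sup_t|M_t|\|_p$ for a continuous process
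$M$. For $2\le p\le\infty$, let $\Sp^p$ be the Banach space of continuous
adapted $\HH$-valued processes for which this norm is finite. The
Hilbert-Schmidt operators are denoted by $L_2(E_i,H)$. The space
$\mathcal P_2(\HH)$ of laws with finite second moment carries the
$2$-Wasserstein distance $\bar w_2$, which satisfies
$\bar w_2(\PP_X,\PP_{X'})\le\|X-X'\|_2$.

\begin{definition}
A \emph{solution} of \eqref{main} is a measurable adapted process $(y,Y,z,Z)$
with values in $\HH\times L_2(E_2,H)\times L_2(E_1,H)$, square integrable for
$dt\otimes\PP$, which satisfies the integrated form of \eqref{main} almost
surely for each $t$.
\end{definition}

The mappings $f,F,g,G$ are defined on $[0,T]\times\HH\times\mathcal P_2(\HH)$
and take values in $H$, $H$, $L_2(E_1,H)$ and $L_2(E_2,H)$, respectively. The
mapping $h$ goes from $H\times\mathcal P_2(H)$ to $H$. Our assumptions are as
follows.

\medskip
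$(\mathbf A_1)$ (\textbf{Lipschitz conditions}) These mappings are continuous
in $t$, and Lipschitz in the remaining variables with a constant $C$
independent of $t$.

\medskip
$(\mathbf A_2)$ (\textbf{Monotonicity conditions}) There are
$\theta_1,\theta_2,\alpha_1\ge0$, with $\theta_1+\theta_2>0$ and
$\alpha_1+\theta_2>0$, such that for all $t$ and all square integrable random
variables $v^i=(y^i,Y^i)$, $i=1,2$,
\begin{align*}
\E\big[\langle\Delta F,\Delta y\rangle+\langle\Delta f,\Delta Y\rangle\big]
&\le-\theta_1\E|\Delta y|^2-\theta_2\E|\Delta Y|^2,\\
\E\langle\Delta h,\Delta y\rangle&\ge\alpha_1\E|\Delta y|^2 .
\end{align*}
Here $\Delta y=y^1-y^2$, $\Delta f=f(t,v^1,\PP_{v^1})-f(t,v^2,\PP_{v^2})$, and
so on.

\begin{remark}\label{rk:cases}
(i) Assumption $(\mathbf A_2)$ is the condition of \cite{ANG} with the terms in
$z$ and $Z$ deleted. Strict monotonicity in $z$ or $Z$ is impossible here, so
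the solvability of \eqref{main} needs its own proof.

(ii) By lowering the constants we may assume that one of two cases holds. In
\textbf{Case 1}, $\theta_1,\alpha_1>0$ and $\theta_2=0$. In \textbf{Case 2},
$\theta_2>0$ and $\theta_1=\alpha_1=0$.

(iii) We call $f,F,h$ \emph{law-free} if they do not depend on the measure. In
that case $(\mathbf A_2)$ holds pointwise, without expectations.
\end{remark}

We use the Burkholder-Davis-Gundy inequality with its sharp order in $p$; see
\cite{Se}. There is a universal constant $c_0$ such that, for $2\le p<\infty$,
\begin{equation}\label{bdg}
\Big\|\int_0^\cdot\phi_s\,dW_s\Big\|_p\le
c_0\sqrt p\,\Big\|\Big(\int_0^T|\phi_s|^2ds\Big)^{1/2}\Big\|_p .
\end{equation}
The same bound holds for backward integrals.

\begin{lemma}\label{lem:proj}
Let $M$ be a continuous $\HH$-valued process, not necessarily adapted, with
$\|M\|_p<\infty$ for some $2\le p\le\infty$. Then $(\Pi M)_t:=\E_tM_t$ has a
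continuous version, and $\|\Pi M\|_p\le4\|M\|_p$.
\end{lemma}

\begin{proof}
Let $p<\infty$. If $M_t=\sum_{j\le n}\chi_j(t)X_j$ with deterministic
continuous $\chi_j$, then $\E_{t,0}M_t$ is continuous by martingale
representation. It is dominated by $\E_{t,0}\sup_s|M_s|$, so Doob's inequality
bounds its norm by $2\|M\|_p$. Such processes are dense, so the conclusion
extends to all $M$. The same argument applies to $\E_{T,t}M_t$ in reversed
time, and $\E_t=\E_{t,0}\E_{T,t}$. For $p=\infty$, pass to the limit in $p$.
\end{proof}

With the coefficients evaluated along $v$ and its law, define
\begin{align*}
\T v&=\Pi\Big(x+\int_0^\cdot f\,ds,\ \ h(y_T,\PP_{y_T})-\int_\cdot^TF\,ds\Big),\\
\N v&=\Pi\Big(\int_0^\cdot g\,dW_s,\ \ -\int_\cdot^TG\,\dB_s\Big).
\end{align*}
Solutions of \eqref{main} correspond bijectively to solutions $v\in\Sp^2$ of
\begin{equation}\label{mild}
v=\T v+\ep\N v .
\end{equation}
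Indeed, $\E_t$ annihilates $\int_0^tz\,\dB$ and $\int_t^TZ\,dW$, so a solution
satisfies \eqref{mild}. Conversely, suppose that $v$ satisfies \eqref{mild}.
A backward doubly stochastic equation with a prescribed square integrable
terminal value and prescribed square integrable adapted coefficients has a
unique solution \cite[Proposition~1.2]{PP}. This result extends to $H$
coordinate by coordinate. Apply it with $h,F,G$ evaluated along $v$. By
conditioning, the first component of the solution is $Y$, and the second
defines $Z$. Time reversal gives $z$.

We shall need the following classical form of Gronwall's inequality on the
triangle $D=\{(a,b):0\le a\le b\le T\}$. The integrals may be read as upper
integrals.

\begin{lemma}\label{lem:gron}
Let $\ell\ge0$ be integrable, let $r\ge0$, and let $N:D\to[0,\infty)$ be
bounded. If
\[
N(a,b)\le r+\int_0^a\ell(s)N(s,b)\,ds+\int_b^T\ell(s)N(a,s)\,ds\quad\text{on }D,
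\]
then $N\le2r\exp(4\int_0^T\ell)$.
\end{lemma}

\begin{proof}
The supremum $N^*$ of $N(a,b)\exp(-4\int_0^a\ell-4\int_b^T\ell)$ satisfies
$N^*\le r+\frac14N^*+\frac14N^*$.
\end{proof}

Below, $L$ denotes a constant that may change from line to line. It never
depends on $p$, on $\ep$, or on the subinterval under consideration.

\section{Stability, Existence and Uniqueness Theorems}\label{sec:3}

\subsection{A Stability Estimate Uniform in $p$}

\begin{theorem}\label{thm:stab}
Assume $(\mathbf A_1)$ and $(\mathbf A_2)$. Suppose either that $p=2$, or that
$2\le p\le\infty$ and $f,F,h$ are law-free. Then $\Id-\T$ is a bijection of
$\Sp^p$, and
\begin{equation}\label{stab}
\|v^1-v^2\|_p\le K\,\|(\Id-\T)v^1-(\Id-\T)v^2\|_p,\qquad v^1,v^2\in\Sp^p,
\end{equation}
where $K\ge1$ depends only on $C,\theta_1,\theta_2,\alpha_1$ and $T$.
\end{theorem}

For $v^1,v^2\in\Sp^p$, set
\[
w=(\eta,\zeta)=\T v^1-\T v^2,\qquad \rho=\sup_t|\Delta v_t-w_t| .
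\]
The norm on the right of \eqref{stab} is then $\|\rho\|_p$. We begin with a
conditional estimate on a subinterval.

\begin{lemma}\label{lem:local}
If $f,F,h$ are law-free, then almost surely
\begin{align}
\E_{a,b}|w_s|^2&\le L\,\E_{a,b}\big[|\eta_a|^2+|\zeta_b|^2+\rho^2\big],
&&a\le s\le b,\label{loc1}\\
\E_{a,T}|w_s|^2&\le L\,\E_{a,T}\big[|\eta_a|^2+\rho^2\big],
&&a\le s\le T.\label{loc2}
\end{align}
For law-dependent coefficients, \eqref{loc2} holds with $a=0$.
\end{lemma}

\begin{proof}
Fix $A\in\mathcal G_{a,b}$. In the law-dependent case take $a=0$, $b=T$ and
$A=\Omega$, which suffices because $\mathcal G_{0,T}$ is trivial. Write
\[
(X,X')_A=\E[1_A\langle X,X'\rangle],\quad [X]=\E[1_A|X|^2],\quad
S=\sup_{a\le s\le b}[w_s],\quad R=[\rho].
\]
In both situations $(\mathbf A_2)$ holds with $\E$ replaced by
$\E[1_A\,\cdot\,]$. Moreover, $[\Delta f_s]+[\Delta F_s]\le L([w_s]+R)$ and
$[\Delta h]\le L([\eta_T]+R)$.

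By \eqref{comm}, for $s\in[a,b]$ we have $\eta_s=\E_s\tilde\eta_s$ and
$\zeta_s=\E_s\tilde\zeta_s$, where
\[
\tilde\eta_s=\eta_a+\int_a^s\Delta f_r\,dr,\qquad
\tilde\zeta_s=\zeta_b-\int_s^b\Delta F_r\,dr .
\]
The event $A$ belongs to $\mathcal F_s$ for all these $s$. Thus the
inequalities of Jensen and Gronwall give
\begin{equation}\label{half}
\sup_{[a,b]}\,[\eta_s]\le L\Big([\eta_a]+R+\int_a^b[\zeta_s]ds\Big),\quad
\sup_{[a,b]}\,[\zeta_s]\le L\Big([\zeta_b]+R+\int_a^b[\eta_s]ds\Big).
\end{equation}
Apply the ordinary product rule to $\langle\tilde\eta_s,\tilde\zeta_s\rangle$,
multiply by $1_A$ and take expectations. Each resulting term has an adapted
factor, so the other factor may be replaced by its conditional expectation. We
obtain
\begin{equation}\label{prod}
(\eta_b,\zeta_b)_A-(\eta_a,\zeta_a)_A
=\int_a^b\big((\Delta F_s,\eta_s)_A+(\Delta f_s,\zeta_s)_A\big)ds .
\end{equation}
Since $|w_s-\Delta v_s|\le\rho$, monotonicity yields
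\begin{equation}\label{energy}
(\eta_b,\zeta_b)_A+\frac12\int_a^b\big(\theta_1[\eta_s]+\theta_2[\zeta_s]\big)ds
\le\sqrt{[\eta_a]S}+L\big(R+\sqrt{RS}\big).
\end{equation}

Put $J=[\eta_a]+[\zeta_b]+R$. As $|(\eta_b,\zeta_b)_A|\le\sqrt{JS}$,
inequality \eqref{energy} bounds one of the two integrals in \eqref{half} by
$L(J+\sqrt{JS})$. Using the two inequalities of \eqref{half} in turn, we get
$S\le L(J+\sqrt{JS})$, and hence $S\le LJ$. Since $A$ is arbitrary, this proves
\eqref{loc1}.

Now let $b=T$, and put $J=[\eta_a]+R$ instead. Here $\zeta_T=\Delta h$, so
\[
(\eta_T,\zeta_T)_A\ge\tfrac12\alpha_1[\eta_T]-L\big(R+\sqrt{RS}\big),\qquad
[\zeta_T]\le L([\eta_T]+R).
\]
In Case~1, \eqref{energy} bounds $[\eta_T]$ and $\int_a^T[\eta_s]ds$ by
$L(J+\sqrt{JS})$. The same bound follows successively for $[\zeta_T]$,
$\sup[\zeta_s]$ and $\sup[\eta_s]$. In Case~2, \eqref{energy} bounds
$\int_a^T[\zeta_s]ds$, and the bound passes to $\sup[\eta_s]$, $[\zeta_T]$ and
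$\sup[\zeta_s]$. In both cases $S\le LJ$, which proves \eqref{loc2}.
\end{proof}

The next lemma is the method of continuation \cite{PW,PS} in abstract form.

\begin{lemma}\label{lem:cont}
Let $\T^0,\T^1$ be Lipschitz maps of a Banach space into itself, and put
$\T^\tau=(1-\tau)\T^0+\tau\T^1$. Suppose that $\Id-\T^0$ is onto and that every
$\T^\tau$, $0\le\tau\le1$, satisfies \eqref{stab} in the norm of this space.
Then $\Id-\T^1$ is bijective. If $\mathcal R$ is $1/(2K)$-Lipschitz, then
$\Id-\T^1-\mathcal R$ is also bijective, and its inverse is $2K$-Lipschitz.
\end{lemma}

\begin{proof}
Suppose that $\Id-\T^\tau$ is onto and that $\mathcal R$ is
$1/(2K)$-Lipschitz. For each $\xi$, the map
$v\mapsto(\Id-\T^\tau)^{-1}(\xi+\mathcal Rv)$ is a $\frac12$-contraction. Hence
$\Id-\T^\tau-\mathcal R$ has a $2K$-Lipschitz inverse. Taking
$\mathcal R=\delta(\T^1-\T^0)$, with a small $\delta$ independent of $\tau$, we
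reach $\tau=1$ in finitely many steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
We first show that
\begin{equation}\label{fixedtime}
\sup_t\|w_t\|_p\le L\|\rho\|_p .
\end{equation}
For $p=2$ this is \eqref{loc2} with $a=0$. In the law-free case, put
$r=\|\rho\|_p^2$ and define bounded functions on $D$ by
\[
m(a,b)=\big\|\E_{a,b}|\eta_a|^2\big\|_{p/2},\qquad
n(a,b)=\big\|\E_{a,b}|\zeta_b|^2\big\|_{p/2}.
\]
On $\mathcal F_s$-measurable variables, $\E_{a,b}$ acts as $\E_{s,b}$ if
$s\le a$, and as $\E_{a,s}$ if $s\ge b$. The definition of $w$ and Jensen's
inequality therefore give
\begin{align}
m(a,b)&\le Lr+L\int_0^a\big\|\E_{s,b}|w_s|^2\big\|_{p/2}\,ds,\label{m}\\
n(a,b)&\le Lr+L\big\|\E_{a,T}|w_T|^2\big\|_{p/2}
+L\int_b^T\big\|\E_{a,s}|w_s|^2\big\|_{p/2}\,ds.\label{n}
\end{align}
By \eqref{m} and \eqref{loc2}, $m(a,T)\le Lr+L\int_0^am(s,T)\,ds$. Thus
$m(a,T)\le Lr$, and \eqref{loc2} bounds the middle term of \eqref{n} by $Lr$.
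Now apply \eqref{loc1} on $[s,b]$ in \eqref{m}, and on $[a,s]$ in \eqref{n}.
The function $N=m+n$ satisfies
\[
N(a,b)\le Lr+L\int_0^aN(s,b)\,ds+L\int_b^TN(a,s)\,ds .
\]
Lemma~\ref{lem:gron} gives $N\le Lr$. Since $\|w_t\|_p^2\le N(t,t)$, this
proves \eqref{fixedtime}.

By Lemma~\ref{lem:proj} and \eqref{fixedtime},
$\|w\|_p\le L\sup_t\|\Delta v_t\|_p\le L\|\rho\|_p$. This gives \eqref{stab}.

It remains to prove surjectivity. Let $\T^0$ be the operator whose data
$(x,f,F,h)$ are $(0,0,-\theta_1y,\alpha_1y)$ in Case~1 and
$(0,-\theta_2Y,0,0)$ in Case~2. It is linear and $(\T^0)^2=0$, so $\Id-\T^0$ is
invertible. The coefficients of $(1-\tau)\T^0+\tau\T$ satisfy $(\mathbf A_1)$
and $(\mathbf A_2)$ uniformly in $\tau$. We choose $K$ to be valid for all of
them and apply Lemma~\ref{lem:cont}.
\end{proof}

\begin{remark}\label{rk:sub}
(i) The continuation can be carried out within the closed subspace of
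deterministic paths. Hence $(\Id-\T)^{-1}$ preserves this subspace.

(ii) In the law-free case, the proof does not use the triviality of
$\mathcal G_{0,T}$. It therefore applies to the corresponding operator on any
subinterval $[a,b]$, with a constant independent of $a$ and $b$, and with $h$
replaced by $0$. Indeed, $\zeta_b=0$ then, so \eqref{loc1} takes the place of
\eqref{loc2}; we also take the terminal function $0$ in $\T^0$. When $b=T$ we
may keep $h$.
\end{remark}

\subsection{Existence of Solutions for Small Noise}

By Theorem~\ref{thm:stab} and Remark~\ref{rk:sub}(i), system \eqref{main} with
$\ep=0$ has a unique solution $\bar v=(\bar y,\bar Y)$, and it is
deterministic. Define the \emph{frozen coefficients} by
\[
\bar f(t,v)=f(t,v,\delta_{\bar v_t}),\qquad \bar h(y)=h(y,\delta_{\bar y_T}),
\]
and define $\bar F,\bar g,\bar G$ in the same way. Let $\bar\T$ and $\bar\N$ be
the associated operators.

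The frozen coefficients are law-free and satisfy $(\mathbf A_1)$ and
$(\mathbf A_2)$. To check $(\mathbf A_2)$, fix $v^1,v^2\in\HH$ and apply the
original condition to $v^i1_A+\bar v_t1_{A^c}$, with $t=T$ in the case of $h$.
Divide by $\PP(A)$ and let $\PP(A)\to0$. This passage from monotonicity in the
mean to pointwise monotonicity is familiar; compare \cite{CSS}.

\begin{theorem}\label{thm:exist}
Under $(\mathbf A_1)$ and $(\mathbf A_2)$, there is $\lambda>0$ such that
\eqref{main} has a unique solution for $0<\ep\le\ep_0:=\sqrt{\lambda/2}$. If
$2\le p\le\lambda\ep^{-2}$, then its component $v^\ep=(y^\ep,Y^\ep)$ belongs to
$\Sp^p$, and $\xi^\ep:=(\Id-\bar\T-\ep\bar\N)v^\ep$ satisfies
\[
\|\xi^\ep\|_p\le L\ep .
\]
\end{theorem}

\begin{proof}
By \eqref{bdg} and Lemma~\ref{lem:proj}, we can choose $\lambda$ so that
$\ep\N$ on $\Sp^2$ and $\ep\bar\N$ on $\Sp^p$ are $1/(2K)$-Lipschitz whenever
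$2\le p\le\lambda\ep^{-2}$. Lemma~\ref{lem:cont} gives a unique solution of
\eqref{mild}, and
\[
\|v^\ep-\bar v\|_2\le2K\ep\|\N\bar v\|_2\le L\ep .
\]
Hence $\bar w_2(\PP_{v^\ep_t},\delta_{\bar v_t})\le L\ep$. Along $v^\ep$, the
true and the frozen coefficients thus differ by at most the deterministic
quantity $L\ep$. Since
$\xi^\ep=(\T-\bar\T)v^\ep+\ep(\N-\bar\N)v^\ep$, we get
$\|\xi^\ep\|_p\le L\ep(1+\ep\sqrt p)\le L\ep$. Finally,
$\Id-\bar\T-\ep\bar\N$ is a bijection both of $\Sp^2$ and of $\Sp^p$, so
$v^\ep\in\Sp^p$.
\end{proof}

\section{The Large Deviation Principle}\label{sec:4}

\subsection{The Goursat Problem}

Consider the noiseless frozen system
\begin{equation}\label{ode}
\dot y_s=\bar f(s,y_s,Y_s),\qquad \dot Y_s=\bar F(s,y_s,Y_s).
\end{equation}
By Remark~\ref{rk:sub}, for $(a,b)\in D$ and $q,Q\in H$ it has a unique
solution on $[a,b]$ with $y_a=q$ and $Y_b=Q$. We denote the other two boundary
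values by
\[
U_{a,b}(q,Q)=Y_a,\qquad V_{a,b}(q,Q)=y_b .
\]
It also has a unique solution on $[a,T]$ with $y_a=q$ and $Y_T=\bar h(y_T)$.
For this solution we put $\Theta_a(q)=Y_T$.

The three maps are Lipschitz, uniformly in $a$ and $b$. They are also
continuous in $(a,b)$. To see this for $U$, extend a solution of \eqref{ode} to
$[0,T]$, and combine the identity $U_{a',b'}(y_{a'},Y_{b'})=Y_{a'}$ with the
Lipschitz bound. The same argument works for $V$ and $\Theta$.

Let $\mathcal U=L^2(0,T;E_1\times E_2)$. Given a control
$u=(u^1,u^2)\in\mathcal U$, we seek $(q,Q):D\to\HH$ solving the \emph{Goursat
problem}
\begin{equation}\label{goursat}
\left\{
\begin{array}{l}
\partial_aq=\bar f\big(a,q,U_{a,b}(q,Q)\big)
 +\bar g\big(a,q,U_{a,b}(q,Q)\big)\,u^1_a,\smallskip\\
\partial_bQ=\bar F\big(b,V_{a,b}(q,Q),Q\big)
 +\bar G\big(b,V_{a,b}(q,Q),Q\big)\,u^2_b,\smallskip\\
q(0,b)=x,\qquad Q(a,T)=\Theta_a\big(q(a,T)\big).
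\end{array}\right.
\end{equation}
The equations are understood in integrated form.

\begin{theorem}\label{thm:ldp}
Assume $(\mathbf A_1)$ and $(\mathbf A_2)$. For every $u\in\mathcal U$, problem
\eqref{goursat} has a unique continuous solution. Put
$\Gamma_t(u)=(q(t,t),Q(t,t))$ and, for $\phi\in C([0,T];\HH)$,
\[
I(\phi)=\inf\Big\{\frac12\int_0^T\big(|u^1_t|^2+|u^2_t|^2\big)dt\ :\
\Gamma(u)=\phi\Big\},\qquad\inf\emptyset=\infty .
\]
Then $I$ has compact level sets in the uniform norm, and for every Borel set
$A\subset C([0,T];\HH)$,
\[
-\inf_{A^\circ}I\le\liminf_{\ep\to0}\ep^2\log\PP(v^\ep\in A)
\le\limsup_{\ep\to0}\ep^2\log\PP(v^\ep\in A)\le-\inf_{\overline A}I .
\]
\end{theorem}

The two variables have a simple meaning. An observer who sees the deviation of
$W$ before time $a$, and that of $B$ after time $b$, expects the system to
follow \eqref{ode} on $[a,b]$. The boundary data of this forecast are $q(a,b)$
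and $Q(a,b)$. Problem \eqref{goursat} describes how the forecast is revised as
the unobserved interval shrinks.

\subsection{Skeletons of Families of Random Variables}

Moments of order $\ep^{-2}$ are a standard means of proving exponential
equivalence; see, for example, \cite{XZ}. We use them to define a Banach space
in which the continuation argument can be repeated.

Put $p_\ep=\lambda\ep^{-2}$. For $e,u\in\mathcal U$, write
\[
\mathbf W(e)=\int_0^T\langle e^1_t,dW_t\rangle+\int_0^T\langle e^2_t,dB_t\rangle,
\qquad u^{a,b}=\big(u^11_{[0,a]},\,u^21_{[b,T]}\big).
\]
Let $\mathbb B$ be a separable Banach space. For a family $X=(X^\ep)$ of
$\mathbb B$-valued random variables and a map $\Phi:\mathcal U\to\mathbb B$,
set
\[
|X|_*=\limsup_{\ep\to0}\|X^\ep\|_{p_\ep},\qquad
|\Phi|_\lambda=\sup_{u\in\mathcal U}|\Phi(u)|\,e^{-|u|^2/(2\lambda)} .
\]
We call $\Phi$ \emph{cylindrical} if
$\Phi(u)=\phi(\langle u,e_1\rangle,\dots,\langle u,e_n\rangle)$ with $\phi$
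Lipschitz. It then defines the family
$\Phi^\ep=\phi(\ep\mathbf W(e_1),\dots,\ep\mathbf W(e_n))$. We may take the
$e_i$ orthonormal, and then
\begin{equation}\label{laplace}
\|\Phi^\ep\|_{p_\ep}=(2\pi\ep^2)^{-n/(2p_\ep)}
\big\|\,|\phi|\,e^{-|\cdot|^2/(2\lambda)}\big\|_{L^{p_\ep}(\R^n)}
\longrightarrow|\Phi|_\lambda\qquad(\ep\to0).
\end{equation}

\begin{definition}
A family $X$ \emph{has a skeleton} if $|X-(\Phi_n^\ep)|_*\to0$ for some
cylindrical maps $\Phi_n$. By \eqref{laplace}, the $\Phi_n$ then converge in
$|\cdot|_\lambda$ to a continuous map $\hat X$ that does not depend on the
chosen sequence. We call $\hat X$ the \emph{skeleton} of $X$.
\end{definition}

Clearly $|\hat X|_\lambda=|X|_*$. Families with a skeleton are stable under
finite tuples, Lipschitz maps and $|\cdot|_*$-limits, and the skeleton commutes
with these operations. We also note that if $X$ has a skeleton and the
functions $\Psi_n:\mathbb B\to\R$ are uniformly Lipschitz, then
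\begin{equation}\label{dom}
\Psi_n\to0\text{ pointwise}\quad\Longrightarrow\quad|\Psi_n(X)|_*\to0 .
\end{equation}
It suffices to check this for cylindrical families. For them it follows from
\eqref{laplace}, since $\Psi_n\circ\phi$ tends to zero locally uniformly and
has uniformly linear growth.

In the next lemma, processes are regarded as random variables in spaces of
continuous paths.

\begin{lemma}\label{lem:calc}
{\rm(i)} For $e\in\mathcal U$, the family $t\mapsto\ep\mathbf W(e^{t,t})$ has
the skeleton $t\mapsto\langle u^{t,t},e\rangle$.

{\rm(ii)} If a family $M$ of continuous $\HH$-valued processes has a skeleton,
then $\Pi M$ has the skeleton $t\mapsto\hat M_t(u^{t,t})$.

{\rm(iii)} If a family $\phi$ of continuous adapted $L_2(E_1,H)$-valued
processes has a skeleton, then $\ep\int_0^\cdot\phi^\ep_s\,dW_s$ has the
skeleton $\int_0^\cdot\hat\phi_s(u)u^1_s\,ds$. For values in $L_2(E_2,H)$, the
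family $\ep\int_\cdot^T\phi^\ep_s\,\dB_s$ has the skeleton
$\int_\cdot^T\hat\phi_s(u)u^2_s\,ds$.
\end{lemma}

\begin{proof}
(i) Divide $[0,T]$ into $n$ intervals on each of which $\int|e_t|^2dt=|e|^2/n$.
The polygonal interpolation of the process is cylindrical. By \eqref{bdg}, the
$L^{p_\ep}$ norm of the uniform error is at most
$L\,n^{1/p_\ep}\sqrt{\lambda/n}\,|e|$. Let $\ep\to0$ and then $n\to\infty$.

(ii) By Lemma~\ref{lem:proj}, we may assume that
$M^\ep_t=\phi_t(\ep\mathbf W(e_1),\dots,\ep\mathbf W(e_n))$ is cylindrical. The
variables $\mathbf W(e_i^{t,t})$ are $\mathcal F_t$-measurable, and the
variables $\mathbf W(e_i-e_i^{t,t})$ are independent of $\mathcal F_t$. Hence
$(\Pi M^\ep)_t$ differs from
\[
\phi_t\big(\ep\mathbf W(e_1^{t,t}),\dots,\ep\mathbf W(e_n^{t,t})\big)
\]
by at most a deterministic multiple of $\ep$, uniformly in $t$. The last
process is a Lipschitz function of $n$ processes of the type considered in (i),
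and its skeleton is $\hat M_t(u^{t,t})$.

(iii) Let $t_j=jT/n$, and let $\pi_n$ be the projection onto the first $n$
vectors of an orthonormal basis of $E_1$. Put $(A_n\phi)_s=\phi_{t_j}\pi_n$ for
$s\in(t_j,t_{j+1}]$. The functions $\phi\mapsto\sup_{s>0}|\phi_s-(A_n\phi)_s|$
are $2$-Lipschitz and tend to zero pointwise. By \eqref{dom} and \eqref{bdg},
it is enough to treat $A_n\phi$.

The integral of $A_n\phi$ is a finite sum of products $XX'$, where, for a basis
vector $e$,
\[
X=\phi_{t_j}e,\qquad
X'=\ep\langle e,W_{\cdot\wedge t_{j+1}}-W_{\cdot\wedge t_j}\rangle .
\]
Both factors have skeletons, and they are independent. Let $r_k$ denote the
radial retraction onto the ball of radius $k$. The product $r_k(X)r_k(X')$ is a
Lipschitz function of $(X,X')$. By independence and \eqref{dom},
\[
|XX'-r_k(X)r_k(X')|_*\le\big|(|X|-k)^+\big|_*\,|X'|_*
+|X|_*\,\big|(|X'|-k)^+\big|_*\longrightarrow0 .
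\]
Thus $XX'$ has the skeleton $\hat X\hat X'$, as required. For backward
integrals, use right endpoints.
\end{proof}

\begin{lemma}\label{lem:ldp}
A family $X$ with a skeleton satisfies the large deviation principle in
$\mathbb B$ with speed $\ep^{-2}$ and good rate function
$\phi\mapsto\inf\{\frac12|u|^2:\hat X(u)=\phi\}$.
\end{lemma}

\begin{proof}
Let $\Phi_n$ be cylindrical approximations of $X$. Choose an orthonormal basis
$(e_i)$ of $\mathcal U$ such that each $\Phi_n$ depends on finitely many
coordinates, and identify $\mathcal U$ with $\ell^2\subset\R^{\mathbb N}$. By
the Dawson-G\"artner theorem \cite[Theorem~4.6.1]{DZ}, the sequence
$(\ep\mathbf W(e_i))_i$ satisfies the large deviation principle in
$\R^{\mathbb N}$ with good rate function $\frac12|u|^2$.

The maps $\Phi_n$ are continuous on $\R^{\mathbb N}$. They converge to $\hat X$
uniformly on the level sets of this rate function; we extend $\hat X$ by zero
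outside $\ell^2$. For $\delta>0$, Chebyshev's inequality of order $p_\ep$ gives
\[
\limsup_{\ep\to0}\ep^2\log\PP\big(|X^\ep-\Phi_n^\ep|>\delta\big)
\le\lambda\log\frac{|X-(\Phi_n^\ep)|_*}{\delta}\longrightarrow-\infty
\qquad(n\to\infty).
\]
These are the hypotheses of the approximate contraction principle
\cite[Theorem~4.2.23]{DZ}, whose conclusion is the assertion of the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ldp}]
\emph{Step 1: the solution has a skeleton.} Let $\mathbb X$ be the space of
families $(w^\ep)_{0<\ep\le\ep_0}$, with $w^\ep\in\Sp^{p_\ep}$, that have a
skeleton and satisfy $\sup_\ep\|w^\ep\|_{p_\ep}<\infty$. It is a Banach space
for this norm.

The operators $\bar\T$ and $\T^0$ are compositions of $\Pi$ with Lipschitz maps
of the path space. By Lemma~\ref{lem:calc}, they and $\ep\bar\N$ map
$\mathbb X$ into itself. Since $K$ does not depend on $p$, estimate
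\eqref{stab} holds in $\mathbb X$ along the segment from $\T^0$ to $\bar\T$.
By the choice of $\lambda$, the map $\ep\bar\N$ is $1/(2K)$-Lipschitz on
$\mathbb X$. Lemma~\ref{lem:cont} shows that $\Id-\bar\T-\ep\bar\N$ is a
bijection of $\mathbb X$.

The family $(\xi^\ep)$ of Theorem~\ref{thm:exist} lies in $\mathbb X$ and has
skeleton zero. By uniqueness for each fixed $\ep$, its preimage is $(v^\ep)$.
Thus $(v^\ep)$ has a skeleton $\hat v=(\hat y,\hat Y)$. In view of
Lemma~\ref{lem:ldp}, it remains to identify $\hat v$ with $\Gamma$.

\emph{Step 2: the skeleton solves the Goursat problem.} Taking skeletons in
$v^\ep=\bar\T v^\ep+\ep\bar\N v^\ep+\xi^\ep$ gives
\begin{equation}\label{skel}
\begin{split}
\hat y_t(u)&=x+\int_0^t(\bar f+\bar g\,u^1_s)\big(s,\hat v_s(u^{t,t})\big)ds,\\
\hat Y_t(u)&=\bar h\big(\hat y_T(u^{t,t})\big)
-\int_t^T(\bar F+\bar G\,u^2_s)\big(s,\hat v_s(u^{t,t})\big)ds .
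\end{split}
\end{equation}
In particular, $\hat v_t(u)=\hat v_t(u^{t,t})$. For $(a,b)\in D$, it follows
that
\begin{equation}\label{trunc}
\hat v_s(u^{a,b})=\hat v_s(u^{s,b})\ \ (s\le a),\qquad
\hat v_s(u^{a,b})=\hat v_s(u^{a,s})\ \ (s\ge b).
\end{equation}
Define continuous functions on $D$ by
\[
q(a,b)=\hat y_a(u^{a,b}),\qquad Q(a,b)=\hat Y_b(u^{a,b}).
\]
For $t\in[a,b]$ we have $(u^{a,b})^{t,t}=u^{a,b}$, and this control vanishes on
$(a,b)$. By \eqref{skel}, the path $t\mapsto\hat v_t(u^{a,b})$ solves
\eqref{ode} on $[a,b]$. Therefore, with $q,Q$ evaluated at $(a,b)$,
\begin{equation}\label{ends}
\hat v_a(u^{a,b})=\big(q,U_{a,b}(q,Q)\big),\qquad
\hat v_b(u^{a,b})=\big(V_{a,b}(q,Q),Q\big).
\end{equation}
For $b=T$ this path also satisfies the terminal condition, so
\[
Q(a,T)=\bar h\big(\hat y_T(u^{a,T})\big)=\Theta_a\big(q(a,T)\big).
\]
Now apply \eqref{skel} to the control $u^{a,b}$, with $t=a$ in the first line
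and $t=b$ in the second. Substituting \eqref{trunc} and then \eqref{ends}, we
obtain the integrated form of \eqref{goursat}. On the diagonal,
$(q,Q)(t,t)=\hat v_t(u^{t,t})=\hat v_t(u)$.

\emph{Step 3: uniqueness.} On the side $b=T$, problem \eqref{goursat} is an ODE
for $q(\cdot,T)$ with the integrable Lipschitz constant $\ell(s)=L(1+|u_s|)$.
Hence two continuous solutions agree on that side. The sum
$N=|\Delta q|+|\Delta Q|$ of their differences then satisfies the hypothesis of
Lemma~\ref{lem:gron} with $r=0$. So the solution is unique, and
$\hat v=\Gamma$.
\end{proof}

\begin{remark}
If $G=0$, then $\Gamma$ does not depend on $u^2$, and so $q(a,b)=q(a,T)$. Only
the ODE on the side $b=T$ remains. It is the Freidlin-Wentzell skeleton of the
forward equation, closed by the limiting decoupling field
$q\mapsto U_{t,T}(q,\Theta_t(q))$, as in \cite{CG}.
\end{remark}

We close this section with a case in which everything can be computed.

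\begin{example}\label{ex}
Let $H=E_1=E_2=\R$, $f=-Y$, $F=-\beta^2y-\beta_0$, $g=G=1$ and $h=0$, where
$\beta\ge0$. Put
\[
k_t=\beta\tanh\big(\beta(T-t)\big),\qquad l_t=\frac{\tanh(\beta t)}{\beta},\qquad
\Sigma_t=\begin{pmatrix}1&-l_t\\ k_t&1\end{pmatrix},
\]
with $l_t=t$ if $\beta=0$. Then $\dot k=k^2-\beta^2$, $\dot l=1-\beta^2l^2$ and
$\det\Sigma_t\ge1$. Define independent Ornstein-Uhlenbeck processes, running in
opposite directions of time, by
\[
d\eta_t=-k_t\eta_t\,dt+\ep\,dW_t,\quad\eta_0=0,\qquad\quad
d\zeta_t=\beta^2l_t\zeta_t\,dt+\ep\,\dB_t,\quad\zeta_T=0 .
\]
Direct substitution shows that the solution is
\begin{equation}\label{linear}
v_t=\bar v_t+\Sigma_t\binom{\eta_t}{\zeta_t},\qquad
z_t=\ep l_t,\qquad Z_t=\ep k_t .
\end{equation}
By the contraction principle,
\[
I(\phi)=\frac12\int_0^T\left|\Sigma_t^{-1}
\binom{\dot\phi^1_t+\phi^2_t}{\dot\phi^2_t+\beta^2\phi^1_t+\beta_0}\right|^2dt
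\]
for absolutely continuous $\phi$ with $\phi^1_0=x$ and $\phi^2_T=0$. For all
other $\phi$ we have $I(\phi)=\infty$.
\end{example}

\section{Application to the Markov Property}\label{sec:5}

Let $W$ and $B$ be one-dimensional, and consider
\begin{equation}\label{scalar}
\left\{
\begin{array}{ll}
dy_t=-Y_t\,dt+\ep\,dW_t-z_t\,\dB_t,&\quad y_0=x,\smallskip\\
dY_t=-\varphi(y_t)\,dt+\ep\,\dB_t+Z_t\,dW_t,&\quad Y_T=0,
\end{array}\right.
\end{equation}
under the following assumption.

\medskip
$(\mathbf A_3)$ We have $\varphi\in C^2(\R)$ and $\varphi'\ge0$, and the
functions $\varphi'$ and $\varphi''$ are bounded.

\medskip
Then $(\mathbf A_1)$ and $(\mathbf A_2)$ hold with $\theta_2=1$. Since $\N$ is
constant, Theorem~\ref{thm:stab} gives a unique solution for every $\ep>0$, and
$v\in\Sp^p$ for all $p<\infty$. We say that $v$ is \emph{Markov} if, for each
$t$, the fields $\sigma(v_s:s\le t)$ and $\sigma(v_s:s\ge t)$ are conditionally
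independent given $v_t$.

\begin{theorem}\label{thm:markov}
Assume $(\mathbf A_3)$, and fix $\ep>0$, $T>0$ and $x\in\R$. For the solution
of \eqref{scalar}, the following are equivalent.
\begin{itemize}
\item[{\rm(i)}] The function $\varphi$ is affine.
\item[{\rm(ii)}] The process $v=(y,Y)$ is Markov.
\item[{\rm(iii)}] For each $t$ there is a Borel function $\psi_t$ on
$\R\times C([0,T];\R)$ such that $Y_t=\psi_t(y_t,B)$ almost surely.
\end{itemize}
\end{theorem}

Dividing the solution by $\ep$ replaces $\varphi$ by
$\varphi(\ep\,\cdot)/\ep$. We may therefore assume that $\ep=1$. We work on the
canonical space. The symbol $O(r)$ denotes a random variable bounded almost
surely by $Lr$, where $L$ depends only on $\varphi$ and $T$.

\subsection{Shifts of the Noises}

For $\kappa\in\R$, let $v^\kappa=(y^\kappa,Y^\kappa)$ now denote the solution
with terminal condition $Y_T=-\kappa$. Thus $v^0=v$ and
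\begin{equation}\label{mildk}
y^\kappa_t=x+W_t-\E_t\int_0^tY^\kappa_s\,ds,\qquad
Y^\kappa_t=-\kappa-(B_T-B_t)+\E_t\int_t^T\varphi(y^\kappa_s)\,ds .
\end{equation}
Letting $p\to\infty$ in \eqref{stab}, we obtain
\begin{equation}\label{lipk}
\|v^\kappa-v^{\kappa'}\|_\infty\le K|\kappa-\kappa'| .
\end{equation}
In particular, $(t,\kappa)\mapsto v_t^\kappa$ is continuous in $L^2$.

For $u\in\mathcal U$, put $|u|_1=\int_0^T(|u^1_t|+|u^2_t|)dt$, and let
$\sigma_u$ be the shift of $(W,B)$ by $\int_0^\cdot u_t\,dt$. By the
Cameron-Martin theorem, $\sigma_u$ preserves null sets and the property of
having all moments. Since $\E_{a,b}$ integrates out the increments that do not
generate $\mathcal G_{a,b}$,
\begin{equation}\label{shiftcomm}
(\E_{a,b}X)\circ\sigma_u=\E_{a,b}(X\circ\sigma_{u^{a,b}}).
\end{equation}

\begin{lemma}\label{lem:shift}
For all $\kappa$, $u$ and $s$,
\begin{equation}\label{shift1}
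v^\kappa_s\circ\sigma_u=v^\kappa_s+O(|u|_1).
\end{equation}
Suppose that $u$ vanishes outside $[T-\delta,T]$, and put $c_s=\int_0^su^1_r\,dr$
and $\kappa_s=\int_s^Tu^2_r\,dr$. Then, for $s\in[T-\delta,T]$,
\begin{equation}\label{shift2}
y^\kappa_s\circ\sigma_u=y_s^{\kappa+\kappa_s}+c_s+O(\delta|u|_1),\qquad
Y^\kappa_s\circ\sigma_u=Y^\kappa_s-\kappa_s+O(\delta|u|_1).
\end{equation}
\end{lemma}

\begin{proof}
On any interval $[a,b]$, the process $v^\kappa$ satisfies
\begin{equation}\label{localrel}
y_t=\E_t\Big[y_a+W_t-W_a-\int_a^tY_s\,ds\Big],\quad
Y_t=\E_t\Big[Y_b-B_b+B_t+\int_t^b\varphi(y_s)\,ds\Big].
\end{equation}
So does $v^\kappa\circ\sigma_{u^{a,b}}$, because this shift commutes with
$\E_t$ for $t\in[a,b]$ and fixes the increments of both noises on $[a,b]$. By
Remark~\ref{rk:sub}(ii), two solutions of \eqref{localrel} having all moments
satisfy
\begin{equation}\label{localstab}
\sup_{a\le t\le b}\|\Delta v_t\|_p\le L\big(\|\Delta y_a\|_p+\|\Delta Y_b\|_p\big)
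\end{equation}
for $2\le p<\infty$, and hence also for $p=\infty$.

Drop the index $\kappa$ for the moment, and write
$\Delta^uX=X\circ\sigma_u-X$. From \eqref{mildk} and \eqref{shiftcomm},
\begin{equation}\label{shifteq}
\begin{split}
\Delta^uy_t&=\int_0^tu^1_s\,ds-\E_t\int_0^t\Delta^{u^{s,t}}Y_s\,ds,\\
\Delta^uY_t&=-\int_t^Tu^2_s\,ds+\E_t\int_t^T\Delta^{u^{t,s}}\varphi(y_s)\,ds .
\end{split}
\end{equation}
For $p<\infty$, the function
$N(a,b)=\|\Delta^{u^{a,b}}y_a\|_p+\|\Delta^{u^{a,b}}Y_b\|_p$ is bounded on $D$,
by the Cameron-Martin formula. By \eqref{shifteq} and \eqref{localstab}, it
satisfies the hypothesis of Lemma~\ref{lem:gron} with $r=|u|_1$ and $\ell=L$.
Evaluating at $a=b=s$ and letting $p\to\infty$ proves \eqref{shift1}.

The second formula in \eqref{shift2} follows from \eqref{shifteq} and
\eqref{shift1}. So does the first one if $u^2=0$, since then $u^{r,s}=0$ for
$r\le T-\delta$.

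Suppose next that $u^1=0$. The processes $v^\kappa\circ\sigma_{u^{0,s}}$ and
$v^{\kappa+\kappa_s}$ solve \eqref{localrel} on $[0,s]$, and their first
components start at $x$. At time $s$, both second components equal
$Y^\kappa_s-\kappa_s+O(\delta|u|_1)$. For $v^{\kappa+\kappa_s}$ this follows
from \eqref{mildk} and \eqref{lipk}. Since
$y^\kappa_s\circ\sigma_u=y^\kappa_s\circ\sigma_{u^{0,s}}$, estimate
\eqref{localstab} gives the first formula. The general case follows by
composing the two shifts.
\end{proof}

By a \emph{ramp of height $c$ and length $\delta$} we mean the shift with
$u=(c\delta^{-1}1_{[T-\delta,T]},0)$. By \eqref{shift2}, it changes each
$y_T^\kappa$ by $c+O(\delta|c|)$. Put
\[
d^\kappa=y_T^\kappa-y_T .
\]

\begin{lemma}\label{lem:affine}
The function $\varphi$ is affine provided that
\begin{equation}\label{star}
\varphi'(y_T^\kappa)=\varphi'(y_T)\quad\text{a.s., for every }\kappa\in\R .
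\end{equation}
\end{lemma}

\begin{proof}
Apply a ramp of height $c$ to \eqref{star}, and let its length tend to zero. We
get $\varphi'(y_T^\kappa+c)=\varphi'(y_T+c)$ almost surely. By continuity, this
holds simultaneously for all $c$. Thus $d^\kappa$ is almost surely a period of
$\varphi'$.

For $\kappa\ne0$, the product formula \eqref{prod}, applied to $v^\kappa-v$ on
$[0,T]$, gives
\[
\kappa\,\E d^\kappa\ge\E\int_0^T|Y^\kappa_s-Y_s|^2ds>0 .
\]
The last inequality holds because the integrand is continuous and equals
$\kappa^2$ at $T$. So $d^\kappa\neq0$ with positive probability, while
$|d^\kappa|\le K|\kappa|$. The continuous function $\varphi'$ therefore has
arbitrarily small nonzero periods, and it is constant.
\end{proof}

\subsection{Proof of the Dichotomy}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
\textbf{(i) implies (ii) and (iii).} We use \eqref{linear}. The processes
$\eta$ and $\zeta$ are independent and Markov, since the Markov property is
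invariant under time reversal. As $\Sigma_t$ is invertible, $v$ is Markov.
Moreover,
\[
Y_t=\bar Y_t+k_t(y_t-\bar y_t)+(1+k_tl_t)\zeta_t,
\]
and $\zeta_t$ is a function of $B$.

\medskip
\textbf{(ii) implies (i).} Let $t$ be a Lebesgue point of both
$s\mapsto Z_s\in L^2$ and $s\mapsto Z_s^2\in L^1$, with $\delta=T-t$ small. Put
\[
R=\frac1\delta\int_t^T\E_{t,0}\,\varphi'(y_s)\,ds\ \ge0 .
\]
By \eqref{shiftcomm} and \eqref{shift1}, $R\circ\sigma_u=R+O(|u|_1)$ for all
$u$.

\emph{Step 1: $Z_t=\delta R+O(\delta^2)$.} By \eqref{scalar},
\[
M:=\int_0^T\varphi(y_s)\,ds=Y_0+B_T+\int_0^TZ_s\,dW_s,
\]
where $Y_0+B_T$ depends only on $B$. Let $0<\tau<\delta$,
$u=(1_{[t,t+\tau]},0)$ and $\mathcal E_s=\exp(W_s-W_t-\frac12(s-t))$. The
Cameron-Martin formula and It\^o's isometry give
\[
\E_{t,0}[M\circ\sigma_u-M]=\E_{t,0}[M(\mathcal E_{t+\tau}-1)]
=\E_{t,0}\int_t^{t+\tau}\mathcal E_sZ_s\,ds .
\]
After division by $\tau$, the right side tends to $Z_t$ in $L^1$ as $\tau\to0$.
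The shift does not change $y_s$ for $s\le t$. For $s\ge t$, \eqref{shift2} and
Taylor's formula give
\[
\varphi(y_s\circ\sigma_u)-\varphi(y_s)
=\varphi'(y_s)\min(s-t,\tau)+O(\delta\tau).
\]
Integrating in $s$, dividing by $\tau$ and letting $\tau\to0$ proves the claim.

\emph{Step 2: $R=\psi(v_t)+O(\delta)$ for a Borel function $\psi$.} The
quadratic variation of $Y$ is $\int_0^\cdot(1+Z_s^2)\,ds$. The cross term
between $B$ and $\int Z\,dW$ vanishes, as one sees by conditioning on $B$. Now
$Z_t^2$ is the $L^1$ limit of its averages from the left, and also of those
from the right. Up to null sets, it is therefore measurable with respect to
both the past and the future of $v$. By (ii), it is conditionally independent
of itself given $v_t$, so it is a function of $v_t$. Since $R\ge0$, Step~1
gives $R=|Z_t|/\delta+O(\delta)$, and the claim follows.

\emph{Step 3: $\psi$ may be taken $L$-Lipschitz.} Let
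\[
e_1=(\delta^{-1}1_{[t-\delta,t]},0),\qquad e_2=(0,-\delta^{-1}1_{[t,T]}).
\]
Decompose the noise as $(\omega^\perp,n)$, where
$n=(\delta\mathbf W(e_1),\delta\mathbf W(e_2))$ is a nondegenerate Gaussian
vector and $\omega^\perp$ is the independent remainder. The shift by
$u=ce_1+c'e_2$ translates $n$ by $(c,c')$ and fixes $\omega^\perp$. By
\eqref{shift2},
\begin{equation}\label{slice}
v_t\circ\sigma_u-v_t-(c,c')=\big(y_t^{-c'}-y_t,\,0\big)
+O\big(\delta(|c|+|c'|)\big).
\end{equation}
Give $\R^2$ the norm $|c|+4K|c'|$. For small $\delta$, \eqref{lipk} shows that
the right side of \eqref{slice} has at most half the norm of $(c,c')$.

A function that satisfies a Lipschitz inequality for almost all pairs of points
agrees almost everywhere with a Lipschitz function. By Fubini's theorem, the
following statements therefore hold for almost every $\omega^\perp$, after a
modification on a null set of values of $n$. The map
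$n\mapsto v_t(\omega^\perp,n)$ is the identity plus a $\frac12$-contraction,
and is thus a bi-Lipschitz homeomorphism of $\R^2$ with constants independent
of $\delta$. The map $n\mapsto R(\omega^\perp,n)$ is $L$-Lipschitz. The
estimate of Step~2 holds for almost every $n$.

The first statement shows that the law of $v_t$ is absolutely continuous. Fix
one $\omega^\perp$ for which all three hold, and compose
$R(\omega^\perp,\cdot)$ with the inverse homeomorphism. The result is an
$L$-Lipschitz function that lies within $L\delta$ of $\psi$ Lebesgue almost
everywhere. By absolute continuity, it may replace $\psi$ in Step~2.

\emph{Step 4: conclusion.} Fix $\kappa\in\R$. Take $u^1=0$, and choose $u^2$
supported in $[t,T]$ so that $\kappa_s=\int_s^Tu^2_r\,dr$ is the symmetric tent
function of height $\kappa$ on $[t,T]$. Then $\kappa_t=0$ and
$|u|_1=2|\kappa|$. By \eqref{shift2},
$v_t\circ\sigma_u=v_t+O(\delta|\kappa|)$. Steps 2 and 3 give
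\[
R\circ\sigma_u=R+O\big(\delta(1+|\kappa|)\big).
\]
On the other hand, \eqref{shiftcomm} and \eqref{shift2} give
\[
R\circ\sigma_u=\frac1\delta\int_t^T\E_{t,0}\,\varphi'(y_s^{\kappa_s})\,ds
+O(\delta|\kappa|).
\]
Let $t\to T$ through Lebesgue points. The operators $\E_{t,0}$ converge
strongly to the identity, and $y^\kappa_s$ is continuous in $(s,\kappa)$ in
$L^2$. Hence $\int_0^1\varphi'(y_T^{r\kappa})\,dr=\varphi'(y_T)$, that is,
\[
\int_0^\kappa\varphi'(y_T^r)\,dr=\kappa\,\varphi'(y_T).
\]
Differentiation in $\kappa$, in $L^2$, gives \eqref{star}, and
Lemma~\ref{lem:affine} applies.

\medskip
\textbf{(iii) implies (i).} We may assume that $\varphi$ is not constant.

\emph{Step 1: $d^\kappa$ is deterministic.} Let $\delta=T-t$ be small. By
\eqref{mildk} and (iii),
\[
\tilde R:=\frac1\delta\int_t^T\E_{t,0}\,\varphi(y_s)\,ds
=\frac{Y_t+B_T-B_t}{\delta}=\psi(y_t,B)
\]
for a Borel function $\psi$. As before,
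$\tilde R\circ\sigma_u=\tilde R+O(|u|_1)$. Repeat Step~3 above with $B$ fixed,
using only the direction $e_1$, for which
$y_t\circ\sigma_{ce_1}=y_t+c+O(\delta|c|)$. For almost every $B$, the
conditional law of $y_t$ is absolutely continuous, and $\psi(\cdot,B)$ agrees
almost everywhere with an $L$-Lipschitz function.

Let $W^\circ$ be an independent copy of $W$, and let the superscript $\circ$
denote evaluation at $(W^\circ,B)$. We have shown that
\[
|\tilde R-\tilde R^\circ|\le L\,|y_t-y_t^\circ|\quad\text{a.s.}
\]
Shift $B$ with $u^2=\kappa\delta^{-2}1_{[t,t+\delta^2]}$. Then
$\kappa_t=\kappa$, and $\kappa_s=0$ for $s\ge t+\delta^2$. By \eqref{shift2}
and \eqref{lipk}, this shift turns $y_t$ into $y_t^\kappa+O(\delta|\kappa|)$,
while it changes $\tilde R$ only by $O(\delta|\kappa|)$. Letting $t\to T$, we
obtain
\[
|\varphi(y_T)-\varphi(y_T^\circ)|\le L\,|y_T^\kappa-(y_T^{\kappa})^\circ| .
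\]
Next apply ramps of heights $c$ and $c'$ to $W$ and $W^\circ$, and let their
lengths tend to zero. Almost surely, for all $c$ and $c'$,
\[
|\varphi(y_T+c)-\varphi(y_T^\circ+c')|
\le L\,|y_T^\kappa+c-(y_T^{\kappa})^\circ-c'| .
\]
The choice $c=r-y_T^\kappa$, $c'=r-(y_T^\kappa)^\circ$ gives
$\varphi(r-d^\kappa)=\varphi(r-(d^\kappa)^\circ)$ for all $r$. A nonconstant
monotone function has no nonzero period, so $d^\kappa=(d^\kappa)^\circ$. Since
$d^\kappa$ depends only on $W$, it is deterministic.

\emph{Step 2: conclusion.} By \eqref{mildk} and \eqref{comm},
\[
d^\kappa=\kappa T-\int_0^T\!\!\int_s^T
\E_{s,T}\big[\varphi(y_r^\kappa)-\varphi(y_r)\big]\,dr\,ds .
\]
Apply a ramp $u$ of height $c$ and length $\delta$. The left side does not
change, and neither do the terms with $s\le T-\delta$. For
$s=T-\delta+\vartheta\delta$ with $0\le\vartheta\le1$, formula
\eqref{shiftcomm} applies the shift $u^{s,T}$ inside $\E_{s,T}$. By
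\eqref{shift2}, this shift changes $y_r$ and $y_r^\kappa$ by
$c\vartheta+O(\delta|c|)$ for $r\ge s$.

Subtract the unshifted identity, divide by $\delta^2$ and let $\delta\to0$.
With $\chi=\varphi(\cdot+d^\kappa)-\varphi$, the limit in $L^2$ is
\[
\int_0^1(1-\vartheta)\big(\chi(y_T+c\vartheta)-\chi(y_T)\big)\,d\vartheta=0 .
\]
Dividing by $c$ and letting $c\to0$, we find $\chi'(y_T)=0$. This is
\eqref{star}, and Lemma~\ref{lem:affine} completes the proof.
\end{proof}

\end{document}
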